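\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\LD}{\mathcal{L}_D}
\newcommand{\Lmu}{\mathcal{L}_\mu}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\SD}{\mathbf{S5}_D}
\newcommand{\sig}{\mathsf{sig}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\halt}{\mathsf{stop}}
\newcommand{\dia}[1]{\langle D_{#1}\rangle}

\title{Uniform Agent-interpolation for S5 with Distributed Knowledge:\\
the $\mu$-calculus and the Existence Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform agent-interpolation asks that agents, as well as propositional
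variables, can be forgotten from any formula. Su (2026) proved it for
$\mathbf{K}$, $\mathbf{KD}$ and $\mathbf{KT}$ with distributed knowledge and
proposed $\mathbf{S5}$ as the next case. There it fails, and we determine the
least language that restores it. Assume an infinite supply of agent symbols,
and consider the bisimulation-invariant extensions of $\mathbf{S5}$ with
distributed knowledge that are closed under its connectives and under
substitution of formulas and of agents. The least expressive such extension
with uniform agent-interpolation is the full $\mu$-calculus. Thus forgetting
agents forces common knowledge and all other fixed points into the language,
while forgetting variables alone does not force common knowledge. We also
prove that deciding whether a given formula has a uniform interpolant in the
unextended language is 2EXPTIME-complete. Hardness holds already with three
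agents.
\end{abstract}

\section{Introduction}

A Craig interpolant for a valid implication $\alpha\to\beta$ is a formula in
the shared vocabulary that lies between $\alpha$ and $\beta$. A uniform
interpolant serves all $\beta$ at once. Given $\alpha$ and a set $X$ of
symbols, it is a strongest consequence of $\alpha$ in which no symbol of $X$
occurs. Passing to this consequence is called \emph{forgetting} $X$. A logic
in which variables can always be forgotten has the uniform interpolation
property (UIP). Examples are intuitionistic logic \cite{pitts}, the modal
logic $\mathbf{K}$ \cite{ghilardi,visser}, multi-agent $\mathbf{S5}$
\cite{wolter,fang} and the modal $\mu$-calculus \cite{dh}.

In epistemic logic the agents belong to the vocabulary too. Craig
interpolants that respect agents were constructed by Murai and Sano \cite{ms}
for several logics of distributed knowledge, by B\'ilkov\'a, Fussner and
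Kuznets \cite{bfk} for multi-agent $\mathbf{S5}$, and by Murai, Liu and Sano
\cite{mls} for $\SD$, that is, $\mathbf{S5}$ with distributed knowledge. Su
\cite{su} proved that agents and variables can both be forgotten in
$\mathbf{K}_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$. We call this the uniform
agent-interpolation property (UAIP). Su left open the case of $\SD$, the
standard logic of distributed knowledge.

With three agents, $\SD$ lacks even UIP. Inside one class of agent $a$, the
operator $D_{\{a\}}$ is a global modality for $D_{\{a,b\}}$ and $D_{\{a,c\}}$.
Counterexamples of the kind known for global assumptions \cite{glw,lw}
therefore carry over (Proposition~\ref{prop:fail}). For three or more agents,
this contradicts the UIP stated for $\SD$ in the preprint \cite{wf}. Su's
question thus turns into two questions. What must be added to $\SD$ so that
agents can always be forgotten? And for which formulas is no addition needed?

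This paper answers both.
\begin{enumerate}[(A)]
\item Assume infinitely many agent symbols. Among the bisimulation-invariant
extensions of $\SD$ that are closed under its connectives and under
substitution of formulas and agents, the least one with UAIP is the
$\mu$-calculus with distributed knowledge (Theorem~\ref{thm:A}).
\item It is 2EXPTIME-complete to decide whether a given set of agents and
variables can be forgotten from a given formula within $\SD$. Hardness holds
with three agents, and with four agents when a single agent is forgotten
(Theorem~\ref{thm:B}).
\end{enumerate}
Result (A) depends on forgetting \emph{agents}: there is an extension with UIP
that cannot express common knowledge (Proposition~\ref{prop:local}).

The closest precedents for (A) start from logics that already contain
recursion. PDL with bisimulation quantifiers is as expressive as the
$\mu$-calculus \cite{hollenberg,dl}, and closing linear temporal logic under
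interpolation gives the linear $\mu$-calculus \cite{gtc}. The last step of our
proof, from common knowledge to arbitrary fixed points, uses the same idea.
The proof that the $\mu$-calculus suffices adapts the method of
\cite{dh,gho,bbv}. The main new step is to obtain common knowledge from a
fragment of first-order logic, assuming only that strongest consequences
exist. We interpolate between ``the first player wins'' and ``the second
player does not win'' in a game that may be drawn. Whichever value the
interpolant gives to a draw, a substitution instance of it or of its negation
defines common knowledge.

The closest precedent for (B) is the theorem of Lutz and Wolter \cite{lw} that
uniform interpolant existence is 2EXPTIME-complete for $\mathcal{ALC}$ TBoxes.
That setting has one-way modalities under a single global one, whereas the
modalities of $\SD$ are symmetric and nested in one another. The existence
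problem is undecidable for hybrid logic \cite{jkw} and for one-variable
first-order $\mathbf{S5}$ \cite{kwz}. Our upper bound is a boundedness
argument in the tradition of \cite{bow,bccv}, and it uses two ideas of
Boja\'nczyk \cite{boj02,boj15}. The lower bound is a reduction from \cite{glw}.

Section~\ref{sec:syntax} fixes the languages and the notion of extension.
Section~\ref{sec:struc} collects the model constructions.
Section~\ref{sec:mu} proves UAIP for the $\mu$-calculus, and
Section~\ref{sec:least} completes the proof of (A). Section~\ref{sec:dec}
proves (B).

\section{Syntax and Semantics}\label{sec:syntax}

Let $\mathsf{Agt}$ and $\mathsf{Prop}$ be disjoint countably infinite sets of
agents and variables. A \emph{group} is a non-empty finite set of agents. We
write $ab$ for $\{a,b\}$, and so on. The language $\LD$ of $\SD$ is given by
\[
\alpha::=p\mid\bot\mid\neg\alpha\mid\alpha\wedge\alpha\mid D_G\alpha ,
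\]
where $G$ is a group. We put $\dia{G}\alpha=\neg D_G\neg\alpha$. The language
$\Lmu$ also has greatest fixed points $\nu p.\alpha$, for $\alpha$ positive in
$p$, and their duals $\mu p.\alpha$. \emph{Common knowledge} is the formula
$C_A\alpha=\nu p.(\alpha\wedge\bigwedge_{a\in A}D_ap)$, with $p$ fresh. A
\emph{signature} is a finite set of agents and variables. The signature
$\sig(\alpha)$ consists of the agents and free variables of $\alpha$.

\begin{defn}
A \emph{model} $M=(W,(\sim_G)_G,V)$ has a valuation $V$ and an equivalence
relation $\sim_G$ on $W$ for each group, such that $G\subseteq H$ implies
${\sim_H}\subseteq{\sim_G}$. It is \emph{standard} if
${\sim_G}=\bigcap_{a\in G}{\sim_a}$ for all $G$. The operator $D_G$ is the box
of $\sim_G$. We write $\alpha\models\beta$ if $\beta$ holds at every pointed
model at which $\alpha$ holds.
\end{defn}

As a notational convenience, $\sim_\emptyset$ is the universal relation; it has
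no modality. The \emph{$A$-component} of $w$ is the set of worlds reachable
from $w$ along the relations $\sim_a$ with $a\in A$. So $C_A\alpha$ says that
$\alpha$ holds throughout the $A$-component.

A \emph{$\sigma$-system} is a transition system whose states are coloured by
sets of variables from $\sigma$ and whose edges are labelled by groups
$G\subseteq\sigma$. Every model can be read as a $\sigma$-system. A
\emph{$\sigma$-bisimulation} between models is a bisimulation between these
systems.

\begin{defn}\label{def:ext}
An \emph{extension} is a set $\LL$ of formulas, each having a signature and a
truth set in every model, such that:
\begin{enumerate}[(E1)]
\item each $\alpha\in\LL$ is invariant under $\sig(\alpha)$-bisimulations;
\item $\LL$ contains $\bot$ and the variables, and is closed under $\neg$,
$\wedge$ and every $D_G$;
\item for $\alpha,\beta\in\LL$ there is a formula $\alpha[\beta/p]\in\LL$,
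evaluated as $\alpha$ after resetting $V(p)$ to the truth set of $\beta$;
\item for $\alpha\in\LL$ and any map $f:\mathsf{Agt}\to\mathsf{Agt}$ there is a
formula $\alpha^f\in\LL$, evaluated in $M$ as $\alpha$ is in the model $M^f$
whose relation for $G$ is $\sim_{f[G]}$.
\end{enumerate}
Signatures behave under these operations as they do in $\LD$. We write
$\LL\le\LL'$ if every formula of $\LL$ is equivalent to one of $\LL'$.
\end{defn}

The map in (E4) may identify agents. Both $\LD$ and $\Lmu$ are extensions, and
so is $\LD$ with common knowledge. In any extension, both kinds of
substitution preserve $\models$.

\begin{defn}
Let $X$ be a signature. A formula is \emph{$X$-free} if its signature is
disjoint from $X$. An \emph{$X$-interpolant} of $\alpha$ in $\LL$ is a formula
$\theta\in\LL$ such that:
\begin{enumerate}[(i)]
\item $\sig(\theta)\subseteq\sig(\alpha)\setminus X$;
\item $\alpha\models\theta$;
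\item $\theta\models\beta$ for every $X$-free $\beta\in\LL$ with
$\alpha\models\beta$.
\end{enumerate}
$\LL$ has \emph{UAIP} if $X$-interpolants always exist, and \emph{UIP} if they
exist whenever $X\subseteq\mathsf{Prop}$.
\end{defn}

These are the post-interpolants of \cite{su}; pre-interpolants are obtained by
negation. A $Y$-interpolant of an $X$-interpolant is an
$(X\cup Y)$-interpolant, so symbols may be forgotten one at a time.

\section{Bisimulations and Structural Properties}\label{sec:struc}

A \emph{$\sigma$-tree} is a $\sigma$-system that is a rooted tree with one
label on each edge. It determines a standard model $T^\circ$ on its nodes:
$u\sim_Gv$ iff every edge on the simple undirected path from $u$ to $v$ has a
label that includes $G$. The valuation is given by the colours. Trees are
always pointed at their root.

\begin{lem}\label{lem:tree}
\begin{enumerate}[(i)]
\item If the $\sigma$-trees $T$ and $U$ are bisimilar, then $T^\circ$ and
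$U^\circ$ are $\sigma$-bisimilar.
\item If the $\sigma$-tree $T$ is bisimilar to a pointed model $(M,w)$, read as
a $\sigma$-system, then $T^\circ$ and $(M,w)$ are $\sigma$-bisimilar.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Relate two nodes if the paths leading to them from the roots have the same
sequence of labels and pass through pairwise bisimilar nodes. A step to a child
or to the parent on one side is matched by a step with the same label on the
other side. Hence $\sim_G$-steps are matched.

(ii) By (i) we may assume that $T$ is the usual unravelling of $(M,w)$. Send
each node to its last world. An edge labelled $H\supseteq G$ is sent into
${\sim_H}\subseteq{\sim_G}$, so the map preserves $\sim_G$. Every $G$-neighbour
of the image of a node is the image of a $G$-child. So the map is a
$\sigma$-bisimulation.
\end{proof}

By (ii) and (E1), consequence and interpolants do not change if only standard
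models are allowed.

\begin{defn}
The \emph{projection} $\exists X\alpha$ is the class of pointed models that are
$(\sig(\alpha)\setminus X)$-bisimilar to a pointed model of $\alpha$.
\end{defn}

\begin{lem}\label{lem:proj}
In any extension, every $X$-free consequence of $\alpha$ holds throughout
$\exists X\alpha$. Hence a formula over $\sig(\alpha)\setminus X$ that defines
$\exists X\alpha$ is an $X$-interpolant of $\alpha$.
\end{lem}

\begin{proof}
Let $\beta$ be such a consequence. Put $\sigma=\sig(\alpha)$,
$\tau=\sigma\setminus X$ and $\rho=\sig(\beta)\cup\tau$, so that
$\sigma\cap\rho=\tau$. Let $Z$ be a $\tau$-bisimulation between $(N,v)$ and
$(M,w)$, where $N,v\models\alpha$. Let $*$ be a new world which, for non-empty
groups, is related only to itself. Define a model $K$ on
$Z\cup(N\times\{*\})\cup(\{*\}\times M)$ by
\[
(x,u)\sim_G(x',u')\quad\text{iff}\quad
x\sim_{G\cap\sigma}x'\ \text{ and }\ u\sim_{G\cap\rho}u' .
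\]
Read the variables of $\sigma$ from $x$ when $x\ne*$, and those of $\rho$ from
$u$ when $u\ne*$. The two readings agree on $Z$.

The first projection, on pairs with $x\neq *$, is a $\sigma$-bisimulation from
$K$ to $N$. Only the back condition needs checking. Let $G\subseteq\sigma$ and
$x\sim_Gx'$. If $u=*$ or $G\cap\rho=\emptyset$, take $(x',*)$. Otherwise
$G\cap\rho$ is a group in $\tau$, and $Z$ supplies $u'\sim_{G\cap\rho}u$ with
$(x',u')\in Z$. Symmetrically, the second projection is a $\rho$-bisimulation.
So $(v,w)$ satisfies $\alpha$ in $K$, hence $\beta$, and $M,w\models\beta$.
\end{proof}

We now give the counterexample. The general form of the statement is needed in
Section~\ref{sec:dec}. Let
\[
\chi=p\wedge D_a\bigl(p\to q\wedge D_{ab}\,p\wedge D_{ac}\,p\bigr).
\]

\begin{prop}\label{prop:fail}
Let $\delta\in\LD$ be satisfiable and contain neither $p$ nor $q$. Let $X$ be a
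set of variables that contains $p$, but neither $q$ nor any variable of
$\delta$. If $\alpha\in\LD$ and $\chi\models\alpha\models\chi\vee\neg\delta$,
then $\alpha$ has no $X$-interpolant in $\LD$. In particular, $\chi$ has no
$\{p\}$-interpolant in $\LD$.
\end{prop}

\begin{proof}
Let $M$ be the following standard model on $\mathbb{N}\cup\{\infty\}$. The
relation $\sim_a$ is universal, the sets $\{2i,2i+1\}$ are $b$-classes, and the
sets $\{2i+1,2i+2\}$ are $c$-classes. All other classes of single agents are
singletons. The variable $q$ is false only at $0$. Choose $K,y\models\delta$.
Form $K\times M$ with componentwise relations, reading $q$ from $M$ and the
other variables from $K$. Then $\delta$ holds at every $(y,n)$.

A formula of modal depth $d$ has the same value at $(x,\infty)$ and at $(x,n)$
whenever $n>d$. This follows by induction: the two worlds are in the same
$a$-class, and for $G\ne\{a\}$ the $G$-class of $n$ lies within
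$\{n-1,n,n+1\}$, while that of $\infty$ is $\{\infty\}$.

Resetting $p$ to $K\times\{\infty\}$ makes $\chi$ true at $(y,\infty)$. So an
$X$-interpolant would hold at $(y,\infty)$, and hence at $(y,n)$ for large $n$.
But $\neg\delta\vee(D_{ab}D_{ac})^nq$ is an $X$-free consequence of $\alpha$
that fails at $(y,n)$.
\end{proof}

\section{UAIP in the $\mu$-calculus}\label{sec:mu}

A \emph{disjunctive automaton} over $\sigma$ has finitely many states, an
initial state, a parity condition, and transitions
$(q,c,(S_G)_{G\subseteq\sigma})$. Here $q$ is a state, $c$ is a colour, and each
$S_G$ is a set of states. A \emph{run} on a $\sigma$-tree labels the nodes with
states, starting from the initial state, and satisfies the parity condition on
every infinite branch. At each node, the state, the colour, and the sets of
states of the $G$-children must form a transition. The automaton \emph{accepts}
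the pointed $\sigma$-systems that are bisimilar to a tree with a run. We write
MSO for monadic second-order logic.

\begin{fact}[Janin and Walukiewicz \cite{jw95,jw96}]\label{fact:jw}
From an MSO sentence that does not distinguish bisimilar $\sigma$-trees, one can
compute a disjunctive automaton that accepts exactly the $\sigma$-trees
satisfying it. From a disjunctive automaton over $\sigma$, one can compute a
$\mu$-calculus formula over $\sigma$ that defines the accepted pointed systems.
\end{fact}

Call a formula $\alpha$ of an extension \emph{MSO-definable} if an MSO formula
expresses its truth in models read as $\sig(\alpha)$-systems. Every formula of
$\Lmu$ is effectively MSO-definable.

\begin{thm}\label{thm:mu}
If $\alpha$ is MSO-definable, then $\exists X\alpha$ is defined by a formula of
$\Lmu$ over $\sig(\alpha)\setminus X$. In particular, $\Lmu$ has UAIP, and its
interpolants are computable.
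\end{thm}

\begin{proof}
Let $\sigma=\sig(\alpha)$ and $\tau=\sigma\setminus X$. The property
$T^\circ\models\alpha$ of $\sigma$-trees is expressible in MSO, and it is
bisimulation invariant by Lemma~\ref{lem:tree}(i). Take an automaton
$\mathcal{A}$ for it. Delete the states from which no tree has a run, together
with the transitions that mention them. If the initial state is deleted, then
$\bot$ defines the projection. Otherwise define $\mathcal{A}'$ over $\tau$ by
replacing each transition $(q,c,(S_G))$ with
\[
(q,\ c\cap\tau,\ (S'_H)_{H\subseteq\tau}),\qquad
S'_H=\bigcup\{S_G: G\cap\tau=H\}.
\]
For a $\sigma$-tree $T$, obtain $T|\tau$ by cutting off each edge whose label is
disjoint from $\tau$, with the subtree below it, and intersecting the remaining
labels and colours with $\tau$. The identity on the remaining nodes is a
$\tau$-bisimulation between $(T|\tau)^\circ$ and $T^\circ$.

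We claim that $\mathcal{A}'$ accepts exactly the systems bisimilar to some
$T|\tau$, where $T$ has a run of $\mathcal{A}$. Such a run restricts to a run of
$\mathcal{A}'$. Conversely, let $U$ have a run of $\mathcal{A}'$. Build $T$ from
the root, using copies of nodes of $U$ with their states. At a copy of $u$,
choose a transition $(q,c,(S_G))$ that gives rise to the one used at $u$, and
assign the colour $c$. If $H=G\cap\tau$ is non-empty, add as $G$-children copies
of the $H$-children of $u$ whose states lie in $S_G$. If $G\cap\tau$ is empty,
attach by a $G$-edge, for each state in $S_G$, a tree with a run from that
state. Every infinite branch of $T$ follows a branch of $U$ or ends in an
attached tree, so we obtain a run. Every child of $u$ is copied, so $T|\tau$ is
bisimilar to $U$. This proves the claim.

Let $\theta\in\Lmu$ be the formula for $\mathcal{A}'$. If $M,w\models\theta$,
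then $(M,w)$ is bisimilar to some $T|\tau$ with $T^\circ\models\alpha$. By
Lemma~\ref{lem:tree}(ii), $(M,w)$ is $\tau$-bisimilar to $(T|\tau)^\circ$, and
hence to $T^\circ$. So it lies in $\exists X\alpha$.

Conversely, let $N,v\models\alpha$. By Lemma~\ref{lem:tree}(ii), $\mathcal{A}$
accepts the unravelling of $(N,v)$. So $(N,v)$ is bisimilar to a tree $T$ with a
run. Since ${\sim_G}\subseteq{\sim_{G\cap\tau}}$, this bisimulation restricts to
one between the $\tau$-systems $(N,v)$ and $T|\tau$. Hence $\theta$ holds at
$(N,v)$, and at every pointed model $\tau$-bisimilar to it.
\end{proof}

\section{Main Theorem on Extensions of $\SD$}\label{sec:least}

We first show that one agent can stand in for any number of variables. Let $P$
be a set of variables of $\alpha$, and let $e\notin\sig(\alpha)$ be an agent.
Obtain $\widehat\alpha$ by substituting $\dia{e}p\wedge\dia{e}\neg p$ for each
$p\in P$.

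\begin{lem}\label{lem:var}
In any extension, $\alpha$ has a $P$-interpolant iff $\widehat\alpha$ has an
$\{e\}$-interpolant.
\end{lem}

\begin{proof}
We use the following observation.
\begin{quote}
$(*)$ If $M_1,w\models\alpha$, and $M_2$ differs from $M_1$ only in the
valuation of $P$, then every $\{e\}$-free consequence of $\widehat\alpha$ holds
at $(M_2,w)$.
\end{quote}
To prove it, add to $M_2$ a twin $u'$ of each world $u$. For groups without $e$,
keep the old relations and isolate the twins. Let the $e$-classes be the sets
$\{u,u'\}$, and interpret the other groups containing $e$ by the identity. Give
$p\in P$ different values at $u$ and $u'$ exactly when $M_1,u\models p$. In the
new model, $w$ satisfies $\widehat\alpha$, and by (E1) it satisfies the same
$\{e\}$-free formulas as in $M_2$.

Let $\theta$ be an $\{e\}$-interpolant of $\widehat\alpha$, and obtain $\theta'$
by substituting $\bot$ for the variables in $P$. By $(*)$,
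$\alpha\models\theta'$. Suppose that $\alpha\models\beta$, where $\beta$ is
$P$-free. Let $f$ swap $e$ with a fresh agent. Then $\alpha\models\beta^f$, and
by substitution $\widehat\alpha\models\beta^f$. Hence $\theta\models\beta^f$ and
$\theta'\models\beta^f$. Swapping back gives $\theta'\models\beta$.

Conversely, let $\theta$ be a $P$-interpolant of $\alpha$. By substitution,
$\widehat\alpha\models\theta$. Let $\beta$ be an $\{e\}$-free consequence of
$\widehat\alpha$, and obtain $\beta'$ by renaming $P$ to fresh variables. By
$(*)$, $\alpha\models\beta'$. So $\theta\models\beta'$, and renaming back gives
$\theta\models\beta$.
\end{proof}

In the next three lemmas, $\LL$ is an extension with UAIP. We do not assume that
its interpolants define projections.

\begin{lem}\label{lem:fix}
Let $\varphi,\gamma\in\LL$, where $\varphi$ is monotone in $p$. Let $X$ be
$\{p\}$, or $\{p,e\}$ for an agent $e\notin\sig(\varphi)$. Suppose that:
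\begin{enumerate}[(a)]
\item $\gamma\models\varphi[\gamma/p]$;
\item whenever $w$ is in the greatest fixed point of $\varphi$ in a model,
$\gamma$ can be made true at $w$ by changing only $V(p)$ and the relations of
groups that meet $X$.
\end{enumerate}
Then every $X$-interpolant $\theta$ of $\gamma$ defines the greatest fixed point
of $\varphi$.
\end{lem}

\begin{proof}
By (b) and $\gamma\models\theta$, the formula $\theta$ holds on the greatest
fixed point. By (a) and monotonicity, $\gamma\models\varphi[\theta/p]$. This
consequence is $X$-free, so $\theta\models\varphi[\theta/p]$. By the
Knaster--Tarski theorem, the truth set of $\theta$ is contained in the greatest
fixed point.
\end{proof}

\begin{lem}\label{lem:dia}
Let $\varphi\in\LD$ be built from $p$ and $\{p\}$-free formulas by $\wedge$,
$\vee$ and diamonds $\dia{G}$. Then $\nu p.\varphi$ is equivalent to a formula
of $\LL$ over $\sig(\varphi)\setminus\{p\}$.
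\end{lem}

\begin{proof}
Take a fresh agent $e$. Obtain $\varphi^+$ by adding $e$ to the group of each
diamond that has $p$ in its scope, and put
\[
\gamma=p\wedge D_e(p\to\varphi^+).
\]
We apply Lemma~\ref{lem:fix} with $X=\{p,e\}$. If $\gamma$ holds at $w$, then so
does $\varphi^+$, and $p$ agrees with $\gamma$ on the $e$-class of $w$. At $w$,
the formula $\varphi^+$ inspects $p$ only inside that class. So
$\varphi^+[\gamma/p]$ holds at $w$. Since $\varphi^+\models\varphi$, condition
(a) follows. For (b), reset $p$ to the greatest fixed point, and replace each
$\sim_G$ by $\sim_{G\setminus\{e\}}$. Then $\varphi^+$ and $\varphi$ have the
same truth set, and $\gamma$ holds wherever $p$ does.
\end{proof}

This argument does not apply to boxes, because adding $e$ weakens a box. The
next lemma supplies the missing step.

\begin{lem}\label{lem:ck}
For every group $A$, the formula $C_Aq$ is equivalent to a formula of $\LL$.
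\end{lem}

\begin{proof}
Let $A=\{a_1,\dots,a_n\}$, and take a disjoint group $B=\{b_1,\dots,b_n\}$. In
any model, let
\[
R={\sim_{a_1}}\circ\dots\circ{\sim_{a_n}}\circ\dots\circ{\sim_{a_1}},\qquad
S={\sim_{b_1}}\circ\dots\circ{\sim_{b_n}}\circ\dots\circ{\sim_{b_1}} .
\]
These relations are reflexive and symmetric. Their boxes $[R],[S]$ and diamonds
$\langle R\rangle,\langle S\rangle$ are expressible in $\LD$. Think of two
players who take turns, one moving along $R$ towards $s$ and the other along $S$
towards $t$. Put
\begin{align*}
\alpha&=\mu x.\Bigl(\neg t\wedge\Bigl(s\vee\bigvee_{i<3}
 \bigl(\langle R\rangle p_i\wedge[R](p_i\to[S]x)\bigr)\Bigr)\Bigr),\\
\beta&=\mu x.\Bigl(\neg s\wedge\Bigl(t\vee\bigvee_{i<3}
 \bigl(\langle S\rangle r_i\wedge[S](r_i\to[R]x)\bigr)\Bigr)\Bigr).
\end{align*}
The variables $p_i$ and $r_i$ describe strategies. The only modalities above $x$
are boxes. So Lemma~\ref{lem:dia} applies to the negations of $\alpha$ and
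$\beta$, and we may regard both as formulas of $\LL$, with no additional
symbols.

We claim that $\alpha\models\neg[R]\beta$. Otherwise, in some model, choose a
world $w$ satisfying $\alpha\wedge[R]\beta$ that enters the least fixed point
$\alpha$ at the earliest possible ordinal stage. By reflexivity, $\beta$ holds
at $w$, so $s$ fails there. Hence $w$ has an $R$-neighbour $u$ all of whose
$S$-neighbours enter $\alpha$ before $w$. In particular $u$ satisfies $\alpha$,
so $t$ fails at $u$. Since $u$ satisfies $\beta$, it has an $S$-neighbour
satisfying $[R]\beta$. This contradicts the choice of $w$.

Let $\eta$ be a $\{p_0,p_1,p_2\}$-interpolant of $\alpha$. Then
\[
\sig(\eta)\subseteq A\cup B\cup\{s,t\},\qquad
\alpha\models\eta\models\neg[R]\beta .
\]
Let $O$ be the one-world model in which all variables are false.

\emph{Case 1: $\eta$ is false in $O$.} Let $f$ fix each $a_i$ and send each
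$b_i$ to $a_1$. Given $M$, obtain $M'$ from $M^f$ by making $t$ false everywhere
and resetting $s$ to the truth set of $\dia{a_1}\neg q$ in $M$. We show that
\[
M,w\models C_Aq\quad\text{iff}\quad M',w\not\models\eta .
\]
Then $(\neg\eta^f)[\bot/t][\dia{a_1}\neg q/s]$ is the required formula.

Let $U$ be the $A$-component of $w$ in $M$. In $M'$ it is closed under the
relations of all groups within $A\cup B$. If $C_Aq$ holds at $w$, then $s$ and
$t$ are false on $U$. So $(M',w)$ is $\sig(\eta)$-bisimilar to $O$, and $\eta$
fails there.

Suppose that $C_Aq$ fails at $w$. For $u\in U$, let $d(u)$ be the least number
of $R$-steps from $u$ to an $s$-world. This number is finite, and it changes by
at most $1$ along an $R$-step. It is constant on $a_1$-classes, because $s$ is,
and because $R$ begins with $\sim_{a_1}$. In $M'$ we have $S={\sim_{a_1}}$, so
$S$-steps preserve $d$. Make $p_i$ true where $d\equiv i\pmod 3$; this does not
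affect $\eta$. Then $\alpha$ holds throughout $U$, by induction on $d$. The case
$d(u)=0$ is immediate. If $d(u)=k+1$ and $i\equiv k\pmod 3$, the $R$-neighbours
of $u$ satisfying $p_i$ are exactly those with $d=k$. There is at least one, and
all their $S$-neighbours have $d=k$. Thus $\alpha$, and hence $\eta$, holds at
$w$.

\emph{Case 2: $\eta$ is true in $O$.} Let $f$ send each $a_i$ to $a_1$ and each
$b_i$ to $a_i$. Obtain $M'$ from $M^f$ by making $s$ false everywhere and
resetting $t$ to the truth set of $\dia{a_1}\neg q$ in $M$. If $C_Aq$ holds at
$(M,w)$, then $(M',w)$ is $\sig(\eta)$-bisimilar to $O$, so $\eta$ holds there.
Otherwise, repeat the induction of Case 1 with the two players exchanged. For a
suitable valuation of the $r_i$, it shows that $\beta$ holds throughout $U$.
Then $[R]\beta$ holds at $(M',w)$, and $\eta$ fails there. So
$\eta^f[\bot/s][\dia{a_1}\neg q/t]$ is equivalent to $C_Aq$.
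\end{proof}

\begin{thm}\label{thm:A}
Let $\LL$ be an extension in the sense of Definition~\ref{def:ext}. If every
formula of $\LL$ has an $\{e\}$-interpolant in $\LL$ for every agent $e$, then
$\Lmu\le\LL$. Consequently, $\Lmu$ is the least extension with UAIP.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:var}, $\LL$ has UAIP. We translate $\Lmu$ into $\LL$ by
induction on formulas. Only $\nu p.\varphi$ needs an argument, and we may assume
that $\varphi\in\LL$ is monotone in $p$. Choose a group $A$ that contains the
agents of $\varphi$. By Lemma~\ref{lem:ck} and (E3), $\LL$ can express
\[
\gamma=p\wedge C_A(p\to\varphi).
\]
If $\gamma$ holds at $w$, then $\varphi$ holds at $w$, and $p$ agrees with
$\gamma$ on the $A$-component of $w$. By (E1), $\varphi[\gamma/p]$ holds at $w$.
Resetting $p$ to the greatest fixed point makes $\gamma$ true on that set. So
Lemma~\ref{lem:fix} applies with $X=\{p\}$. The last assertion follows with
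Theorem~\ref{thm:mu}.
\end{proof}

\begin{cor}
Let $\LL$ be an extension with UAIP.
\begin{enumerate}[(i)]
\item If all formulas of $\LL$ are MSO-definable, then $\LL$ has exactly the
expressive power of $\Lmu$.
\item $\LL$ is not compact and lacks the finite model property.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), combine Theorem~\ref{thm:A} with Theorem~\ref{thm:mu} for
$X=\emptyset$. For (ii), the set
$\{\neg C_{ab}q\}\cup\{(D_aD_b)^nq:n\in\mathbb{N}\}$ refutes compactness. Next,
take three mutually exclusive, satisfiable Boolean formulas as colours $0,1,2$.
Let $F$ consist of the $\sim_a$- and $\sim_b$-steps that lower the colour by one
modulo $3$. The modalities of $F$ and of its converse are expressible in $\LD$.
The formula $\nu y.((\mu x.[F]x)\wedge\langle F^{-1}\rangle y)$ holds at $0$ on
the path $\mathbb{N}$ with alternating $a$- and $b$-steps, where $n$ has colour
$n\bmod 3$. In a finite model it would give an $F$-cycle through a world at
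which $F$ is well-founded.
\end{proof}

We close this section by showing that Theorem~\ref{thm:A} fails if only
variables are to be forgotten.

\begin{prop}\label{prop:local}
There is an extension with UIP in which $C_{ab}q$ is not expressible.
\end{prop}

\begin{proof}
Let $B_k(w)$ be the set of worlds reachable from $w$ in at most $k$ steps along
the agents' relations. Call $\alpha\in\Lmu$ \emph{$k$-local} if restricting a
model to any set $U\supseteq B_k(w)$ preserves the value of $\alpha$ at $w$. The
formulas that are $k$-local for some $k$ form an extension: $D_G$ adds one to
the radius, substitution of formulas adds the radii, and the other operations
need no larger radius. This extension cannot express $C_{ab}q$. By
Theorem~\ref{thm:mu} and Lemma~\ref{lem:proj}, it suffices to show that
$\exists\{p\}\alpha$ is $(k+1)$-local when $\alpha$ is $k$-local.

Let $\tau=\sig(\alpha)\setminus\{p\}$. By (E1), we may interpret all groups not
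contained in $\tau$ by the identity. A \emph{cover} is a map $h:N\to M$ that is
a $\tau$-bisimulation. Then $(M,w)$ lies in the projection iff some cover has a
world $v$ with $h(v)=w$ and $N,v\models\alpha$. Indeed, a witnessing
bisimulation, given componentwise relations, is such a cover. Here we use that
$\tau$ contains all agents of $\alpha$.

Let $U\supseteq B_{k+1}(w)$. A cover of $M$ restricts to a cover of $M|U$ that
contains $B_k(v)$, so $\alpha$ remains true at $v$. Conversely, let $h$ be a
cover of $M|U$. Extend it by the identity to the disjoint union of $N$ and $M$.
For each $G\subseteq\tau$ and each $G$-class of $M$ not contained in $U$, merge
its preimage into a single $G$-class. The result is a model that covers $M$. No
class meeting $B_k(v)$ has changed, so again $\alpha$ remains true at $v$.
\end{proof}

\section{Uniform Interpolants in Logic $\SD$}\label{sec:dec}

We return to $\LD$ and decide whether an $X$-interpolant exists. We use
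compactness and saturation for modal logic \cite{brv}, and the following
standard facts on automata and games \cite{gtw}.
\begin{itemize}
\item A non-empty MSO-definable set of labelled full binary trees contains a
\emph{regular} tree, that is, one with finitely many distinct subtrees (Rabin).
\item An $\omega$-regular game on a finite arena is determined, and its winner
has a finite-memory strategy (B\"uchi and Landweber).
\item A B\"uchi word automaton with $n$ states has an equivalent deterministic
parity automaton with $2^{O(n\log n)}$ states and $O(n)$ priorities. A parity
game with $n$ positions and $k$ priorities can be solved in time $n^{O(k)}$.
\item A two-way alternating parity tree automaton with $n$ states has an
equivalent nondeterministic one with $2^{\mathrm{poly}(n)}$ states and
$\mathrm{poly}(n)$ priorities. It can be computed in time polynomial in this
size and in the size of the alphabet (Vardi \cite{vardi}).
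\end{itemize}

\subsection{Approximants of the interpolant}

Fix $\alpha\in\LD$ and $X$. Let $\tau=\sig(\alpha)\setminus X$, and let $A$ be
the set of agents in $\tau$. A \emph{type} is the set of subformulas of $\alpha$
true at some pointed model. Write $t\approx_Gt'$ if the types $t$ and $t'$
contain the same formulas $D_H\psi$ with $H\subseteq G$. Worlds related by
$\sim_G$ have types related by $\approx_G$. The types themselves form a finite
model in which each satisfies exactly the subformulas it contains. They can be
computed in exponential time by the usual elimination procedure.

\begin{defn}
The \emph{requirements} of a type $t$ are the following triples:
\begin{itemize}
\item $(\Box,\ H,\ \{t':t'\approx_Ht\})$, for each group $H\subseteq A$;
\item $(\Diamond,\ G\cap A,\ \{t':t'\approx_Gt,\ \psi\notin t'\})$, for each
subformula $D_G\psi\notin t$ with $G\cap A\ne\emptyset$.
\end{itemize}
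Let $\lambda_t$ be the conjunction of the literals over $\tau$ determined by
$t$. Put $\theta^0_t=\lambda_t$ and
\[
\theta^{k+1}_t=\lambda_t\wedge
\bigwedge_{(\Box,H,S)}D_H\theta^k_S\wedge
\bigwedge_{(\Diamond,H,S)}\dia{H}\theta^k_S,
\qquad\text{where }\ \theta^k_S=\bigvee_{t'\in S}\theta^k_{t'} .
\]
The conjunctions range over the requirements of $t$. Let $S_0$ be the set of
types containing $\alpha$, and put $\theta^k=\theta^k_{S_0}$. The \emph{rank} of
a pointed model is the least $k$ for which $\theta^k$ fails there, or $\infty$
if there is none.
\end{defn}

By induction, $\theta^{k+1}_t\models\theta^k_t$.

\begin{lem}\label{lem:rank}
$\alpha$ has an $X$-interpolant in $\LD$ iff the finite ranks are bounded. If
$k$ bounds them, then $\theta^k$ is an $X$-interpolant.
\end{lem}

\begin{proof}
By induction, a world of type $t$ satisfies every $\theta^k_t$. So
$\alpha\models\theta^k$ for all $k$. We show below that each $X$-free
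consequence $\beta\in\LD$ of $\alpha$ follows from some $\theta^k$. Then an
interpolant exists iff some $\theta^k$ entails all the others, and that
$\theta^k$ is an interpolant. This is the assertion of the lemma.

Suppose that $\beta$ follows from no $\theta^k$. Models form an elementary
class. So there is an $\omega$-saturated $(M,w)$ that satisfies $\neg\beta$ and
all $\theta^k$. Let $Z$ consist of the pairs $(u,t)$ such that $u$ satisfies
$\theta^k_t$ for all $k$. There are finitely many types, so $(w,t_0)\in Z$ for
some $t_0\in S_0$. For the same reason, if $(u,t)\in Z$ and $(\Box,H,S)$ is a
requirement of $t$, then every $u'\sim_Hu$ has some $t'\in S$ with
$(u',t')\in Z$. For a requirement $(\Diamond,H,S)$, saturation gives at least
one such pair.

Add to $Z$ the pairs $(*,t)$ for all types $t$, where $*$ is an isolated new
world. Put $(u,t)\sim_G(u',t')$ iff $u\sim_{G\cap A}u'$ and $t\approx_Gt'$, and
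read the variables from $t$. By induction, a subformula of $\alpha$ holds at
$(u,t)$ iff it belongs to $t$. For the modal step, if $D_G\psi\in t$, then every
$t'\approx_Gt$ contains $D_G\psi$ and hence $\psi$. If $D_G\psi\notin t$, some
type $t'\approx_Gt$ omits $\psi$. Then $(*,t')$ is a witness when $u=*$ or
$G\cap A=\emptyset$. In the remaining case the $\Diamond$-requirement gives a
witness.

The formulas $\lambda_t$ and the $\Box$-requirements make the first projection
on $Z$ a $\tau$-bisimulation. So $(M,w)$ lies in $\exists X\alpha$, which
contradicts Lemma~\ref{lem:proj}.
\end{proof}

\subsection{Weighted graphs on trees}

Let $Q$ be a finite set. A \emph{$Q$-graph} is a directed graph on
$\{0,1\}^*\times Q$. Each edge has cost $0$ or $1$ and joins two positions at
the same node or at adjacent nodes of the binary tree. We code the graph by a
labelled tree. The label of $v$ lists the edges with one end at $v$ and the
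other at $v$ or at a child of $v$. The root is $\varepsilon$.

A \emph{loop} at $v$ for the pair $x=(q,q')$ is a finite path from $(v,q)$ to
$(v,q')$ inside the subtree of $v$. Let $d_v(x)$ be the least cost of such a
loop, or $\infty$ if there is none. A loop is \emph{simple} if it repeats no
position. A simple loop at $v$ visits $v$ at most $|Q|$ times. So it splits into
at most $m=3|Q|$ \emph{parts}, each of which is an edge listed at $v$ or a
simple loop at a child.

A $Q$-graph is \emph{tame} if no forward-infinite or backward-infinite path has
infinite cost. The next lemma follows an idea from \cite{boj02}.

\begin{lem}\label{lem:tame}
In a tame $Q$-graph with a regular code, the costs of paths that start at the
root are bounded.
\end{lem}

\begin{proof}
Add a new element to $Q$ that can be entered from every position and then only
moves towards the root, all at cost $0$. This preserves the hypotheses and
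extends every finite path from the root to a loop. By tameness, cycles have
cost $0$. So it suffices to bound the simple loops at the root.

Starting from such a loop, repeatedly pass to a most expensive part that is a
loop at a child, as long as there is one. The costs $c_0\ge c_1\ge\dots\ge c_l$
satisfy $c_i\le m\cdot\max(1,c_{i+1})$ and $c_l\le m$. So the number of distinct
costs tends to infinity with $c_0$. If $c_0$ is large enough, two of these loops
have different costs, are for the same pair $(q,q')$, and lie at nodes $v$ and
$v'$ with equal subtrees, where $v'$ is below $v$.

The outer loop is $\pi_1\pi\pi_2$, where $\pi$ is the inner loop. Here $\pi_1$
leads from $(v,q)$ to $(v',q)$, and $\pi_2$ leads from $(v',q')$ to $(v,q')$.
One of these two has positive cost. Iterate the isomorphism from the subtree of
$v$ onto that of $v'$. The images of $\pi_1$ form a forward-infinite path, and
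those of $\pi_2$ form a backward-infinite path. One of them has infinite cost, a
contradiction.
\end{proof}

The next proof first replaces two-way paths by one-way threads, as is usual for
cost automata (compare \cite{bccv}). It then uses a game of the kind introduced
in \cite{boj15}.

\begin{lem}\label{lem:bound}
Let $\mathcal{A}$ be a nondeterministic parity automaton with $n$ states and $k$
priorities that reads codes of $Q$-graphs, and let $x_0\in Q^2$. In time
$(2n)^{\mathrm{poly}(|Q|,k)}$ one can decide whether $d_\varepsilon(x_0)$ has a
finite bound on the accepted graphs. If so, a bound can be computed.
\end{lem}

\begin{proof}
\emph{Step 1: threads.} A \emph{route} for $x=(q,q')$ at $v$ is a sequence of at
most $m$ parts leading from $(v,q)$ to $(v,q')$. A part is now either an edge
listed at $v$, or a \emph{jump} $(i,y)$ from $(vi,q_1)$ to $(vi,q_2)$, where
$y=(q_1,q_2)$. The routes at $v$ depend only on its label. Give an edge its cost
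as value, and give the jump $(i,y)$ the value $d_{vi}(y)$. Then $d_v(x)$ is the
least total value of a route.

An \emph{annotation} assigns to each node $v$ a set $Z_v\subseteq Q^2$ and a set
of \emph{links}. A link is either $x\to\halt$, of weight $0$, or $x\to(i,y)$, of
weight $0$ or $1$. Call a part \emph{free} if it is an edge of cost $0$ or a
jump $(i,y)$ with $y\in Z_{vi}$. We require, for every route for $x$ at $v$:
\begin{enumerate}[(a)]
\item if all its parts are free, then $x\in Z_v$;
\item $v$ has the link $x\to\halt$, or a link from $x$ to a jump of the route;
in the second case, if the link has weight $1$, then some other part of the
route is not free.
\end{enumerate}
A \emph{thread} starts with $x_0$ at the root and follows links down the tree.
Let $\ell$ be the least weight of a thread that reaches $\halt$, or $\infty$ if
there is none.

Every annotation has $\ell\le d_\varepsilon(x_0)$. First, (a) and induction on
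the length of simple loops show that $d_v(x)=0$ implies $x\in Z_v$. So parts
that are not free have positive value. Now start with a cheapest simple loop for
$x_0$ and apply (b) repeatedly to the route of the current loop. Each link stops
or leads to a shorter simple loop, and a link of weight $1$ lowers the cost.

Conversely, every graph has an annotation with
$d_\varepsilon(x_0)\le m^{\ell+1}$. Let $Z_v=\{x:d_v(x)=0\}$, and add one link
for each route. If the route has no jump of positive value, add $x\to\halt$. In
this case $d_v(x)\le m$. Otherwise link $x$ to a jump $(i,y)$ of largest value,
with weight $c=0$ if all other parts are free and $c=1$ if not. In this case
$d_v(x)\le m^c\,d_{vi}(y)$. Multiplying along a thread gives the estimate.

So it suffices to decide whether $\ell$ is bounded on the annotated graphs
accepted by $\mathcal{A}$. These are recognized by an automaton $\mathcal{B}$
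with $n\cdot2^{O(|Q|^2)}$ states, which stores $Z_v$ in its state. We add a
rejecting sink so that a transition is always available.

\emph{Step 2: a game.} In each round, Builder chooses a transition of
$\mathcal{B}$ from the current state, including the letter it reads. Pathfinder
then chooses a child and \emph{selects} some of the links in that letter. A
thread is selected if all its links are selected and it follows the chosen
branch. Pathfinder wins if:
\begin{enumerate}[(W1)]
\item no selected thread has infinite weight; and
\item some selected thread reaches $\halt$, or the parity condition fails on the
branch.
\end{enumerate}
We claim that Pathfinder has a winning strategy iff $\ell$ is bounded.

Suppose that he has one, with finite memory. Let $h$ be the number of pairs of a
memory state and a state of $\mathcal{B}$. Suppose that a selected thread has
weight above $h|Q|^2$. Then two rounds have the same memory, the same state and
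the same pair on the thread, with positive weight in between. Builder can repeat
that segment forever, which violates (W1). Now let Builder follow an accepting
run on any annotated graph. By (W2), $\ell\le h|Q|^2$.

Conversely, suppose that $\ell\le b$ always. Consider the game without
selections in which Pathfinder wins if the parity condition fails or some thread
along the branch reaches $\halt$ with weight at most $b$. A winning strategy for
Builder would be an accepted annotated graph with $\ell>b$. So Pathfinder wins
this game, by determinacy. Let him follow that strategy, and let $g_j(x)$ be the
least weight of a thread to $x$ at the $j$-th node of the branch. After choosing
child $i$, he selects all links to $\halt$, and each link $x\to(i,y)$ of weight
$c$ with $g_j(x)+c=g_{j+1}(y)\le b$. By induction, a selected thread to $x$ at
node $j$ has weight $g_j(x)\le b$, and such a thread exists whenever
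$g_j(x)\le b$. This gives (W1) and (W2), and proves the claim.

To solve the game, store in the arena the set of pairs reached by selected
threads, and whether $\halt$ has been reached. Builder's winning condition is
then recognized by a B\"uchi automaton with $O(|Q|^2+k)$ states. Determinizing
it and solving the resulting parity game gives the stated time. A winning
strategy yields the bound $m^{h|Q|^2+1}$.
\end{proof}

\subsection{Main theorem of $\SD$}

\begin{thm}\label{thm:B}
Given $\alpha\in\LD$ and a signature $X$, it is 2EXPTIME-complete to decide
whether $\alpha$ has an $X$-interpolant in $\LD$. If one exists, it can be
computed. The upper bound needs no restriction on the number of agents. Hardness
holds for three agents with $X\subseteq\mathsf{Prop}$, and for four agents with
$X$ a single agent.
\end{thm}

\begin{proof}[Proof of the upper bound]
By Lemma~\ref{lem:rank}, we must decide whether the finite ranks are bounded.
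They are if $A$ or $S_0$ is empty, so assume otherwise.

\emph{Binary trees.} Every rank that occurs is the rank of $T^\circ$ for some
$\tau$-tree $T$ on $\{0,1\}^*$. To see this, start from a countable $(M,w)$ of
that rank. For each world $u$, list the pairs $(H,u')$ with $H\subseteq A$ a
group and $u\sim_Hu'$ as $(H_i,u_i)_{i\in\mathbb{N}}$, allowing repetitions. Tag
the root with $(w,0)$. A node tagged $(u,i)$ has the colour of $u$, an $A$-child
tagged $(u,i+1)$, and an $H_i$-child tagged $(u_i,0)$. It lies on a chain of
$A$-edges that carries all the tags $(u,0),(u,1),\dots$. Hence sending it to $u$
is a $\tau$-bisimulation from $T^\circ$ to $M$.

\emph{Ranks as values of a game.} On such a tree, players Min and Max move
between positions $(v,q)$. Here $q$ is a type, a requirement, the set $S_0$, or
a set occurring in a requirement. There are $2^{O(|\alpha|)}$ choices for $q$.
The initial position is $(\varepsilon,S_0)$.
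\begin{itemize}
\item At $(v,S)$, Max moves to $(v,t)$ for some $t\in S$.
\item The position $(v,t)$ is terminal if $\lambda_t$ fails at $v$. Otherwise
Min moves to $(v,r)$ for a requirement $r$ of $t$, at cost $1$.
\item A requirement $r=(\Box,H,S)$ belongs to Min, and $r=(\Diamond,H,S)$ belongs
to Max. From $(v,r)$, its owner moves to $(v,S)$, or to $(v',r)$ for a parent or
child $v'$ joined to $v$ by an edge whose label includes $H$.
\end{itemize}
The moves in the first and third items cost $0$. Let $\val(v,t)$ and $\val(v,S)$
be the least $k$ for which $\theta^k_t$, respectively $\theta^k_S$, fails at $v$
in $T^\circ$, or $\infty$ if there is none. Let $\val(v,r)$ be the minimum (for
$\Box$) or the supremum (for $\Diamond$) of $\val(u,S)$ over $u\sim_Hv$. Then
$\val(v,S)=\max_{t\in S}\val(v,t)$. Terminal positions have value $0$, and
otherwise $\val(v,t)=1+\min_r\val(v,r)$. The initial position has the rank as its
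value.

A \emph{plan} for a player is a subgraph of the game that contains the initial
position. From each of its non-terminal positions it contains exactly one move
if the position is the player's, and all moves otherwise. Moreover, it has no
infinite path that stays within one requirement belonging to that player. For
finite $k$ we have:
\begin{enumerate}[(1)]
\item If the rank is at most $k$, then Min has a plan in which all paths cost at
most $k$. Conversely, if Min has a plan in which all paths from the initial
position cost at most $k$, then the rank is at most $k$.
\item The rank is at least $k$ iff Max has a plan in which all paths from the
initial position to a terminal one cost at least $k$.
\end{enumerate}
For the first half of (1), keep the positions of value at most $k$. At a type,
Min chooses a requirement of least value. Within a requirement, he walks towards
a nearest node of the $H$-class at which the minimum is attained, and leaves the
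requirement there. Each move of this plan lowers the value by at least its cost.
For the forward direction of (2), Max plays in the same way using the values
$\min(\val,k)$, whose suprema are attained. Each move then lowers this truncated
value by at most its cost.

For the converses, suppose that Min has a plan with upper bound $k$ and Max has
a plan with lower bound $k+1$. Follow both from the initial position. The play
cannot terminate. It has finite cost, so it eventually stays within one
requirement, which the plan of its owner forbids. Together with the forward
directions, this proves both converses.

\emph{Certificates.} A \emph{certificate} is a tree $T$ with a plan for each
player, such that Min's plan is tame. Its \emph{length} is the least cost of a
path from the initial position to a terminal one in Max's plan. We claim that
the finite ranks are bounded iff the lengths of certificates are bounded.

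By (1) and (2), a tree of finite rank $k$ carries a certificate of length at
least $k$. Conversely, suppose that some certificate has length at least $k$.
For fixed $k$, these certificates form an MSO-definable set of labelled binary
trees, so one of them is regular. By (2), its tree has rank at least $k$. By
Lemma~\ref{lem:tame} and (1), this rank is finite. The claim follows.

The conditions on a certificate are of two kinds. Those concerning neighbouring
nodes are checked by an automaton that remembers one label. The others forbid
certain infinite paths. They are checked by a universal two-way co-B\"uchi
automaton with $2^{O(|\alpha|)}$ states that follows the plans forwards and
backwards. For this purpose each label also records the edges between the node
and its parent. So certificates are recognized by a nondeterministic parity
automaton with $2^{2^{O(|\alpha|)}}$ states and $2^{O(|\alpha|)}$ priorities.

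Add to Max's plan a new state $\out$, entered from terminal positions and moving
towards the root, all at cost $0$. Project the automaton onto the resulting
graph. The length of the certificate is $d_\varepsilon(S_0,\out)$. So
Lemma~\ref{lem:bound} decides boundedness in time $2^{2^{O(|\alpha|)}}$. A bound
$k$ on the lengths also bounds the finite ranks, and then $\theta^k$ is an
interpolant.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $\varphi_1,\varphi_2$ be formulas of multi-modal $\mathbf{K}$. Let $\Sigma$
consist of the variables and modal indices of $\varphi_1$. Call the pair
\emph{conservative} if each $\Sigma$-formula satisfiable in a Kripke structure
where $\varphi_1$ holds everywhere is also satisfiable in one where
$\varphi_1\wedge\varphi_2$ holds everywhere. This is the conservative extension
problem for $\mathcal{ALC}$ TBoxes, which is 2EXPTIME-hard \cite{glw}. We reduce
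it to our problem with agents $a,b,c$ and $X\subseteq\mathsf{Prop}$. The
statement for four agents then follows from Lemma~\ref{lem:var}.

The \emph{visible} variables are the variables $s$ of $\Sigma$, a node marker
$n$, and a marker $r$ for each index of $\Sigma$. Put $\bar s=D_{abc}s$ and
$\bar n=D_{abc}n$. Let $\bar r$ be $D_{abc}$ applied to the conjunction of $r$
with the negations of all other markers, including $n$. Call an $abc$-class a
\emph{cell}. The barred formulas are constant on cells, and the barred markers
exclude one another. The \emph{hidden} variables are $z$, $n'$, and a primed copy
of every variable and index of $\varphi_1\wedge\varphi_2$.

Translate a $\Sigma$-formula $\xi$ to $\xi^{\mathsf v}$ by replacing $s$ with
$\bar s$ and putting
\[
(\Box_r\xi)^{\mathsf v}=
D_{ab}\bigl(\bar r\to D_{ac}(\bar n\to\xi^{\mathsf v})\bigr).
\]
Define $\xi^{\mathsf h}$ in the same way, with primes in place of bars; here
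$\xi$ may use all symbols of $\varphi_1\wedge\varphi_2$. With $s$ and $r$ ranging
over $\Sigma$, let
\begin{align*}
\gamma&=\bar n\wedge D_a(\bar n\to\varphi_1^{\mathsf v}),\\
\zeta&=n'\wedge\bigwedge_s(\bar s\leftrightarrow s')\wedge
 \bigwedge_rD_{ab}\Bigl((\bar r\leftrightarrow r')\wedge
 \bigl(\bar r\to D_{ac}((\bar n\leftrightarrow n')\wedge(\bar n\to z))\bigr)\Bigr),\\
\psi&=z\wedge D_a(z\to\zeta)\wedge
 D_a\bigl(n'\to(\varphi_1\wedge\varphi_2)^{\mathsf h}\bigr).
\end{align*}
Put $\alpha=\psi\vee\neg\gamma\vee\chi$, where the variables $p,q$ of $\chi$ are
fresh. Let $X$ consist of $p$ and the hidden variables. This takes polynomial
time. We show that the pair is conservative iff $\alpha$ has an $X$-interpolant.

\emph{Suppose that the pair is not conservative}, with witness $\xi$. Take a
tree-shaped structure with $\varphi_1$ true everywhere and $\xi$ true at the
root. Turn its nodes and edges into worlds, carrying the corresponding markers.
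Let $\sim_a$ be universal. A $b$-class is a node with its outgoing edges, and a
$c$-class is a node with its incoming edge, if any. In this standard model the
root satisfies $\delta=\gamma\wedge\xi^{\mathsf v}$.

On the other hand, let $\psi$ hold at a world $w$. The $n'$-worlds in its
$a$-class form, under the translation $\mathsf h$, a structure in which
$\varphi_1\wedge\varphi_2$ holds everywhere. So $\xi^{\mathsf h}$ fails at $w$.
By $\zeta$ and induction, the two translations of any $\Sigma$-formula agree at
the $z$-worlds of that class. Hence $\psi\models\neg\delta$. So
$\chi\models\alpha\models\chi\vee\neg\delta$, and by Proposition~\ref{prop:fail}
there is no interpolant.

\emph{Suppose that the pair is conservative.} We show that $\top$ is an
interpolant. By the finite model property of $\LD$ and Lemma~\ref{lem:proj}, it
suffices to show that every finite $(M,w)$ lies in $\exists X\alpha$. We may
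assume that $M,w\models\gamma$. Under the translation $\mathsf v$, the
$\bar n$-worlds in the $a$-class of $w$ form a finite structure $I$ in which
$\varphi_1$ holds everywhere. By conservativity and compactness, there is an
$\omega$-saturated structure $J$ in which $\varphi_1\wedge\varphi_2$ holds
everywhere, with a point $j_0$ that satisfies the same $\Sigma$-formulas as
$(I,w)$. Then $(I,w)$ and $(J,j_0)$ are $\Sigma$-bisimilar.

Take an infinite cardinal $\kappa\ge|J|$. Let $T$ be the unravelling of $(M,w)$
over $\tau=\sig(\alpha)\setminus X$, with each child repeated $\kappa$ times.
Then $T^\circ$ is $\tau$-bisimilar to $(M,w)$. So its $\bar n$-cells form, under
$\mathsf v$, a structure whose root cell is $\Sigma$-bisimilar to $j_0$. Each
cell has $\kappa$ bisimilar copies in its $ab$-class, and also in its
$ac$-class.

We choose the hidden variables on $T^\circ$ so that $\psi$ holds. Certain cells
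become \emph{nodes} and receive a point of $J$. Some nodes are \emph{active};
these satisfy $\bar n$ and are $\Sigma$-bisimilar to their point. The root cell
is an active node with point $j_0$. A node $x$ with point $j$ is treated as
follows.
\begin{itemize}
\item If $x$ is active and $r\in\Sigma$, mark each $\bar r$-cell in the
$ab$-class of $x$ with $r'$. All $\bar n$-cells in the $ac$-classes of these
cells become active nodes. Give each a $\Sigma$-bisimilar $r$-successor of $j$,
using every $r$-successor of $j$ at least once. The $\kappa$ copies make this
possible.
\item For every other index $r$, that is, if $x$ is inactive or
$r\notin\Sigma$, mark one unused cell in the $ab$-class of $x$ with $r'$. If $x$
is active, choose an $\bar n$-cell. For each $r$-successor of $j$, make one
unused cell in the $ac$-class of the chosen cell an inactive node with that
point.
\end{itemize}
Make $n'$ true on the nodes and $z$ on the active nodes. Make $s'$ true on a node
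when $s$ holds at its point. Elsewhere the hidden variables are false.

These steps do not interfere with one another. After contracting each cell to a
point, $T$ is still a tree, and the $ab$- and $ac$-classes are edge-disjoint
subtrees. So a cell is reached from the root by at most one sequence of proper
steps that alternate between $ab$ and $ac$. Thus the only marked cells in the
$ab$-class of a node are the node itself and the cells chosen from it. The same
holds for the $ac$-class of an $r'$-cell. Hence $\zeta$ holds at the active
nodes, and the assignment of points is a bounded morphism from the
$\mathsf h$-structure to $J$. So $\psi$ holds at the root, and $(M,w)$ lies in
$\exists X\alpha$.
\end{proof}

\section{Conclusion and Future Direction}

In $\mathbf{K}_D$, $\mathbf{KD}_D$ and $\mathbf{KT}_D$, agents can be forgotten
without leaving the language \cite{su}. Over $\mathbf{S5}$, the least extension
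in which this is possible is the whole $\mu$-calculus (Theorem~\ref{thm:A}), for
extensions in the sense of Definition~\ref{def:ext}. Recognizing the cases in
which the original language suffices is 2EXPTIME-complete
(Theorem~\ref{thm:B}).

Three questions remain. The proof of Theorem~\ref{thm:A} uses spare agents, so it
does not identify the least extension with UAIP over a fixed finite set of
agents. The proof also uses bisimulation invariance, and we do not know whether
an extension with UAIP must contain $\Lmu$ without that assumption. Finally, our
interpolants come from automata and types. It would be useful to extract them
from proof search, as is done in \cite{su}, starting for instance from the
analytic calculus of \cite{mls}.

\end{document}
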